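# Resolution Limits of Tree-based Symbolic Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Li (2024) explain through rankings how trees distinguish transformations of a variable, and distill this mechanism into a concordant divergence $\mathcal T_0$. We determine how far this ability extends. Consider a choice between any two features whose ranks on $N$ design points differ by at most $\delta N$. The response is a monotone Lipschitz function of one normalized rank, plus Gaussian noise of fixed variance. We study methods that choose splits one at a time, including CART, random forests, boosting and the BART sampler. With $L\le\sqrt N$ splits, no rule based on the responses and the fitted trees finds the true feature reliably unless $\delta\gtrsim\{NL\log(e\sqrt N/L)\}^{-1/3}$. For pairs satisfying a separation condition, a tailored ensemble of $L$ stumps attains this rate, including the logarithm. For the same pairs $\mathcal T_0$ attains the optimal rate $N^{-1/2}$, so trees need order $\sqrt N$ splits to match it. Under a linear link, polynomially many bagged trees of fixed depth cannot beat $N^{-1/3}$ up to logarithms. For a sawtooth pair below that scale, the exact BART posterior gives the wrong feature asymptotically half of its splits on average.

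**Keywords:** symbolic regression, ranking, regression trees, lower bounds.

## 1 Introduction

### 1.1 Symbolic feature selection with trees

Symbolic regression generates many transformations of the same inputs, and some of them order the sample in almost the same way. Ye et al. (2024) found that Bayesian additive regression trees (BART; Chipman et al., 2010) screen such features well. Luo and Li (2024) traced this to rankings. The best possible split separates small responses from large ones, so trees favor features that are ordered like the response. This led them to the concordant divergence $\mathcal T_0$, which they expected to behave like tree-based selection. Their Table 1 includes a fine comparison, between $\sin(4x)$ and $\sin(4x+0.1)$.

Their analysis does not say how close two features can be before trees confuse them. We call this rank distance the *resolution*, and we compute it as a function of the number $L$ of splits. Under the assumptions of Section 2, with fixed noise level and separation constant, its order is as follows.

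| Information used | Best possible resolution |
|---|---|
| A bounded number of splits | $(N\log N)^{-1/3}$ |
| $N^{1/3}$ splits | $N^{-4/9}(\log N)^{-1/3}$ |
| $L\le\sqrt N$ splits | $\{NL\log(e\sqrt N/L)\}^{-1/3}$ |
| $\mathcal T_0$, or all the data | $N^{-1/2}$ |

The lower bound holds for every pair of nearby features, including two phase-shifted sines. It allows each split to be found by scanning all thresholds with any criterion, and it allows any importance measure computed from the fitted trees and the responses. Since order $N^{1/3}$ leaves suffice to predict a Lipschitz signal at the optimal rate, a tree sized for prediction is polynomially too small for selection.

Section 2 sets up the model and the class of methods. Section 3 gives the lower bound and a matching construction. Section 4 treats large forests and the exact BART posterior. Section 5 compares these limits with $\mathcal T_0$, and Section 6 lists open questions. The main proofs are in the appendices.

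### 1.2 Tree methods with correlated features

Correlation is known to distort importance measures in forests (Strobl et al., 2008; Scornet, 2020). Caraker et al. (2026) prove that, under collinearity, a feature ranking cannot be simultaneously faithful, stable and complete. For BART, selection usually relies on the proportion of splits that use each feature (Bleich et al., 2014).

Existing lower bounds for trees concern prediction in additive models (Tan et al., 2021), pointwise error (Cattaneo et al., 2022) and greedy learning of interactions (Tan et al., 2024). We know of no earlier bound relating the number of splits to the distance at which two features can be told apart.

### 1.3 Cube-root limits and rank statistics

The location of one least-squares split fluctuates at the scale $N^{-1/3}$ (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007), an instance of the theory of Kim and Pollard (1990). Those results describe one estimator. We bound the information in an arbitrary adaptive sequence of splits. On the other side, $\mathcal T_0$ is equivalent to the monotone rank criterion of Cavanagh and Sherman (1998), whose root-$N$ behavior in index models is classical.

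Our main proof treats tree growing as a communication protocol between short intervals of ranks. It uses the rectangle property of protocols (Kushilevitz and Nisan, 1997) and the resulting additivity of Fisher information (Barnes et al., 2020). The square-root dependence on $L$ resembles an inequality of O'Donnell and Servedio (2007). We also factor a banded permutation into block permutations, as in Strang (2011). The new ingredient is that an interval contributes information only to the extent that it wins a split, however often it is scanned.

## 2 Competing Partitions

### 2.1 Notation

Fix design points $x_1,\dots,x_N$ and two features $\theta_1,\theta_2$, each without ties on the design. Let $R_k(j)$ be the rank of $\theta_k(x_j)$, and number the points so that $R_1(j)=j$. For an integer $1\le D\le N$, put $\delta=D/N$ and assume

$$\max_j|R_1(j)-R_2(j)|\le D. \tag{1}$$

A *link* is a sequence $g_1\le\dots\le g_N$ such that

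$$g_{r'}-g_r\le\delta\quad\text{whenever }0\le r'-r\le D. \tag{2}$$

The *linear link* is $g_r=r/N$. In model $s\in\{1,2\}$, with law $\mathbb P_s$, the true feature is $\theta_s$:

$$Y_j=g_{R_s(j)}+\epsilon_j,\qquad \epsilon_j\overset{\text{iid}}{\sim}N(0,\sigma^2),\quad\sigma>0. \tag{3}$$

Other Lipschitz constants in (2) amount to rescaling $\sigma$. Random designs can be treated by conditioning. The *accuracy* of a selector $\hat s$ is

$$\operatorname{acc}(\hat s)=\tfrac12\{\mathbb P_1(\hat s=1)+\mathbb P_2(\hat s=2)\}.$$

The rows of the data are listed in random order. Row $i$ holds the design point $x_{\Pi(i)}$ and the response $y_i=Y_{\Pi(i)}$, where $\Pi$ is a uniform permutation independent of the noise. This has no effect on a method that ignores row order. Splitting $\theta_k$ at its $r$th smallest value sends the rows

$$A_{k,r}=\{i:R_k(\Pi(i))\le r\}$$

to the left. We write $\mathbf A_r=(A_{1,r},A_{2,r})$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

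**Example 1** (Phase shift). Let $D=2m$ with $1\le m\le N/12$, and take

$$x_j=\frac{2\pi(j+1/4)}N-\frac\pi2,\qquad \theta_1(x)=\sin x,\qquad\theta_2(x)=\sin(x+\pi\delta),$$

before renumbering. The point of rank $r$ lies $(2r-1)/4$ grid steps from the feature's minimizer on the circle. The phase shift is $m$ steps, so (1) holds. The model $Y=\theta_s(x)/\pi+\epsilon$ is (3) with

$$g_r=-\frac1\pi\cos\frac{\pi(2r-1)}{2N},$$

which satisfies (2).

### 2.2 Sequential splits in tree-based models

A tree algorithm scores many candidate splits, keeps the winner and discards the rest. The following definition retains only this structure.

**Definition 1** (Sequential split method). The method runs for finitely many rounds. Its *history* $\mathcal H$ initially contains the responses $y$ and an independent random seed $\xi$. In round $t$:

1. Each rank $r\in\{1,\dots,N-1\}$ either abstains or receives a score. The outcome is an arbitrary measurable function of $(t,r,\mathbf A_r,\mathcal H)$.
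2. The smallest rank with the highest score is selected, and $(t,r,\mathbf A_r)$ is appended to $\mathcal H$. If all ranks abstain, nothing is appended.

Scores may be vectors ordered lexicographically, which permits other ways of breaking ties. The method has *budget* $L$, a positive integer, if the selected ranks always lie in at most $L$ intervals of $D$ consecutive ranks. In particular, a method that selects at most $L$ distinct ranks has budget $L$. A *selector* for the method is any function of the final history.

The scoring functions and the selector may depend on the design, the features, $g$ and $\sigma$. They learn about $\Pi$ only as the definition allows.

**Example 2** (Standard methods). As in Luo and Li (2024), splitting values are observed feature values.

- **CART** (Breiman et al., 1984). A round treats one node, whose rows are known from the history. Rank $r$ is scored by the larger of its two impurity decreases. It abstains if the stopping rule forbids the split. The number of splits before pruning bounds the budget.
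- **Random forests and boosting.** Bootstrap weights and feature subsets come from the seed (Breiman, 2001). Residuals are functions of the history.
- **The Bayesian CART and BART samplers** (Chipman et al., 1998, 2010). The seed and history determine a proposed node, feature and within-node rank. A rank abstains unless it realizes the proposal and the proposal is accepted. Prune moves, swap moves and parameter updates use only the history. Accepted rules count toward the budget, including those from burn-in. Rejected proposals do not.

Split counts, thresholds, leaf values and impurity importances are functions of the history. So is out-of-bag permutation importance, since it only requires knowing which rows satisfy each fitted rule.

### 2.3 Swaps and the principal decision ratio

At rank $r$, the two partitions differ by $d_r=|A_{1,r}\setminus A_{2,r}|\le D$ swaps. Define the contrast and the swap magnitude by

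$$\Delta_r=\sum_{i\in A_{2,r}}y_i-\sum_{i\in A_{1,r}}y_i,\qquad \gamma_r=\sum_{i=1}^{d_r}(g_{r+i}-g_{r+1-i}).$$

The contrast involves only the $Y_j$ with $r-D<j\le r+D$. It is Gaussian, and monotonicity of $g$ gives

$$\mathbb E_1\Delta_r\ge\gamma_r\ge0,\qquad \mathbb E_2\Delta_r\le-\gamma_r,\qquad\operatorname{Var}\Delta_r=2d_r\sigma^2. \tag{4}$$

The principal decision ratio $\tau$ of Luo and Li is the exponential of the difference between two impurity decreases. For the two root splits at rank $r$, put $S_k=\sum_{i\in A_{k,r}}(y_i-\bar y)$. Then

$$\log\tau=-\frac{N(S_1+S_2)}{r(N-r)}\,\Delta_r.$$

So when both left means are below $\bar y$, the sign of $\Delta_r$ decides between the features.

Our positive results require the features to differ at the scale $\delta$ on a fixed fraction of the ranks.

**Definition 2** (Separation). For $\rho\in(0,1]$, the pair is *$\rho$-separated* under the link $g$ if $\gamma_r\ge\rho D\delta$ for at least $\rho N$ ranks $r$.

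In Example 1 we have $d_r=m$ for $N/4\le r\le3N/4$, and $g_{r+1}-g_r\ge1/(\pi N)$ for $N/6\le r\le5N/6$. Hence $\gamma_r\ge D\delta/(4\pi)$ on the first range, and the pair is $1/13$-separated. The same conclusion holds under the linear link.

## 3 Resolution of Local Splits

The results of this section rest on two observations.

1. Splits of the two features at the same rank disagree on at most $2D$ rows, whose means differ by $O(\delta)$. One split therefore carries information of order at most $N\delta^3/\sigma^2$.
2. Choosing the split by scanning all ranks increases this information by only a logarithmic factor.

The resulting quantity is

$$\mathcal I(L)=\frac{N\delta^3}{\sigma^2}\,\bar L\log\frac{e}{\bar L\delta},\qquad \bar L=\min\{L,1/\delta\}. \tag{5}$$

### 3.1 A lower bound for every pair of features

We first isolate the reason why losing candidates reveal little.

**Lemma 3** (Information in the winning splits). *Fix $y$ and $\xi$. Let $\omega_1,\dots,\omega_M$ be independent variables with finite ranges. Suppose that each rank $r$ belongs to at most one index $b$ and that $\mathbf A_r$ is a function of that $\omega_b$, or is constant if $r$ belongs to no index. Run a sequential split method, and let $S$ be the set of indices to which some selected rank belongs. Then, for centered variables $u_b=u_b(\omega_b)$ and any event $\mathcal E$ determined by the history,*

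$$\Big|\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{b=1}^Mu_b\Big]\Big|\le\frac12\Big(\mathbb E\sum_{b\in S}\big(2u_b^2+\mathbb Eu_b^2\big)\Big)^{1/2}.$$

**Proof.** See Appendix A.

The left side involves all indices, and the right side involves only the winners. The number of rounds does not appear.

**Theorem 4** (Resolution limit). *Assume (1)–(3). Every selector for a sequential split method with budget $L$ satisfies*

$$\operatorname{acc}(\hat s)\le\frac12+C\sqrt{\mathcal I(L)}.$$

**Proof.** See Appendix B.

**Remark 5.** If the budget is exceeded with probability at most $\varepsilon$ in each model, the bound holds with $\varepsilon$ added. To see this, let a rank abstain whenever its selection would exceed the budget.

The dictionary may also contain any number of further features within rank distance $D$ of $\theta_1$, by including their left sets in $\mathbf A_r$. Columns independent of $(\Pi,y)$ can be included in the seed. Arbitrary further features cannot be allowed. In Example 1, splitting $\cos x$ at zero gives a node sum whose mean differs by order $N\delta$ between the models, so that single split has resolution $N^{-1/2}$.

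### 3.2 A matching ensemble of stumps

Suppose the pair is $\rho$-separated. Among the ranks in Definition 2, choose $J\ge\rho/(2\delta)$ that are congruent modulo $2D$. Form $L'=\min\{L,J\}$ disjoint groups of $\lfloor J/L'\rfloor$ of these ranks.

In each group, select the rank maximizing $|\Delta_r|/\sqrt{d_r}$. Fit a stump there, on $\theta_1$ if $\Delta_r>0$ and on $\theta_2$ otherwise, and give it importance $|\Delta_r|/\sqrt{d_r}$. Choose the feature with the larger total importance. This is a sequential split method with at most $L$ splits.

**Theorem 6** (Sharpness). *Assume (1)–(3) and $\rho$-separation. In either model, this selector errs with probability at most $\{1+c_\rho\mathcal I(L)\}^{-1/2}$, where $c_\rho>0$ depends only on $\rho$.*

**Proof.** See Appendix C.

**Corollary 7.** *Assume (1)–(3). Let $1\le L\le\sqrt N$ and*

$$\delta_*=\{NL\log(e\sqrt N/L)\}^{-1/3}.$$

*There are constants $c,C$, depending only on $\sigma$ and $\rho$, with the following properties. If $\delta\le c\delta_*$, no sequential split method with budget $L$ reaches accuracy $3/4$. If $\delta\ge C\delta_*$ and the pair is $\rho$-separated, $L$ stumps reach it.*

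**Proof.** At $\delta=\delta_*$, substitution in (5) gives $2/3\le\sigma^2\mathcal I(L)\le1$. Moreover, $\mathcal I(L)/\delta^2$ is nondecreasing in $\delta$. Apply Theorems 4 and 6. ∎

## 4 Global Selection with Ensembles

An ensemble may have far more than $\sqrt N$ splits. These help only if they spread over many intervals of ranks. Bagged trees of fixed depth keep splitting near the same places.

**Theorem 8** (Forests of fixed depth). *Assume (1) and (3) with the linear link, and fix $\sigma$, $K$ and $a$. Grow at most $N^a$ CART trees to depth $K$ on bootstrap samples, with or without feature subsampling. If*

$$\delta=o\big(N^{-1/3}(\log N)^{-2/3}\big),$$

*then the accuracy of every selector for this forest is at most $1/2+o(1)$.*

**Proof.** See Appendix D.

A draw from the exact BART posterior need not arise from a sequential method with a small budget. We treat it by a symmetry argument, for a specific pair of piecewise monotone transforms.

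**Example 3** (Sawtooth). Let $N=MD$ with $D\ge2$, and take

$$x_j=\frac{j-1/2}N,\qquad\theta_1(x)=x,\qquad\theta_2(x)=2\lfloor Mx\rfloor-Mx,$$

with the linear link. The second feature reverses each block of $D$ consecutive points, and $\delta=1/M$. At the $i$th rank of a block, $\gamma_r=\min\{i,D-i\}^2/N$. The pair is therefore $1/16$-separated.

Consider Bayesian CART or BART with any number of trees and the *uniform rule prior*. At a node with $n\ge2$ rows, this prior draws the feature uniformly, and then draws the splitting value uniformly from that feature's $n-1$ smallest values in the node. The priors on tree shapes, leaf values and noise variance may be any that do not involve the features and give a proper posterior.

Let $\hat p_k$ be the posterior mean of the proportion of splitting rules that use $\theta_k$. We count this proportion as $1/2$ when there are no rules.

**Theorem 9** (Exact posterior). *In Example 3, under the uniform rule prior:*

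*(i) For $s=1,2$,*

$$\Big|\mathbb E_s\hat p_s-\frac12\Big|\le\frac C\sigma\sqrt{N\delta^3\log(e/\delta)}.$$

*(ii) Let $\hat s$ be a function of $y$ and finitely many independent posterior draws, including the left sets of their rules. If the draws contain more than $L$ rules in total with probability at most $\varepsilon$, then $\operatorname{acc}(\hat s)\le\frac12+C\sqrt{\mathcal I(L)}+\varepsilon$.*

**Proof.** See Appendix E.

**Remark 10.** Part (i) places no limit on the number or size of the trees. It shows that the wrong feature receives asymptotically half of the splits on average when $\delta=o((N\log N)^{-1/3})$ and $\sigma$ is fixed. The sign of the exact difference $\hat p_1-\hat p_2$ may still be informative. Part (ii) shows how many sampled rules would be needed to use it.

## 5 Concordant Divergence

In the absence of ties, the divergence of Luo and Li is

$$\mathcal T_0(\theta_k)=\frac4{N(N-1)}\sum_{j,j':\,R_k(j)>R_k(j')}(Y_{j'}-Y_j)_+.$$

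It selects the feature with the smaller value. The next proposition shows that it adds up the contrasts at all ranks, including those that a tree discards.

**Proposition 11.** *Assume (1)–(3). Then*

$$\frac{N(N-1)}4\{\mathcal T_0(\theta_2)-\mathcal T_0(\theta_1)\}=\sum_jY_j\{R_1(j)-R_2(j)\}=\sum_{r=1}^{N-1}\Delta_r. \tag{6}$$

*For a $\rho$-separated pair, $\mathcal T_0$ errs with probability at most $\exp\{-\rho^4N\delta^2/(2\sigma^2)\}$ in either model.*

**Proof.** See Appendix F.

This resolution is optimal. A method that selects every rank sees all the data, and Theorem 4 then applies with $\mathcal I=N\delta^2/\sigma^2$.

Now fix $\sigma$ and let $\delta=A\sigma/\sqrt N$ for a constant $A$. For $L\le1/\delta$ we have $\mathcal I(L)=A^2L\delta\log(e/(L\delta))$. Accuracy $3/4$ therefore requires $L\gtrsim\sqrt N$, and a single tree needs depth at least $\frac12\log_2N-O(1)$.

The gap also appears in the ranking criterion of Luo and Li (2024, Section 4). Let $\boldsymbol T(\theta)$ be the average, over pairs of design points, of the mean response at the point that $\theta$ ranks higher minus that at the other point. The *regret* of a selector is $\boldsymbol T(\theta_s)-\boldsymbol T(\theta_{\hat s})$.

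**Corollary 12** (Ranking regret). *Take the linear link and fix $\sigma$. For every pair of features without ties, $\mathcal T_0$ has expected regret at most $3\sigma^2/(N-1)$. For large $N$ and $L\le\sqrt N$, there is a phase-shift pair on which every sequential split method with at most $L$ splits has expected regret at least*

$$c_\sigma\{NL\log(e\sqrt N/L)\}^{-2/3}$$

*in one of the two models.*

**Proof.** See Appendix F.

## 6 Discussion and Future work

Trees and the concordant divergence compare features through the same swaps, but they retain different amounts of the evidence. For two nearby features, changing the splitting criterion or the importance measure cannot close the gap. It can be closed by spreading splits over the whole range of ranks, or by comparing the final candidates with $\mathcal T_0$.

Several questions remain. Theorem 6 uses an ensemble tailored to the pair and the link, and we have not shown that CART attains its rate. Theorem 9 uses the block structure of the sawtooth, so the exact posterior for smooth pairs is not covered. Our constants are not optimized and do not predict selection frequencies at a given sample size. Finally, Remark 5 suggests asking which additional features a dictionary must contain for small trees to attain resolution $N^{-1/2}$.

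## Appendices

### A Proof of Lemma 3

Fix a possible final history. It determines the winning score in each round that has a winner. This history occurs exactly when, in every round, the recorded winner has the recorded left sets and every other rank loses to it or abstains. In a round without a winner, every rank must abstain.

Each of these conditions involves a single $\mathbf A_r$, and hence at most one $\omega_b$. The set of $\omega$ producing the history is therefore a product set. It follows that the $\omega_b$ remain independent given $\mathcal H$.

Write $\omega_{-b}$ for all coordinates except the $b$th. By this conditional independence,

$$X_b:=\mathbb E[u_b\mid\mathcal H]=\mathbb E[u_b\mid\mathcal H,\omega_{-b}].$$

Thus $\mathbb E[X_b\mid\omega_{-b}]=0$, and $\mathbb E[X_bX_{b'}]=\mathbb E[X_bu_{b'}]=0$ for $b'\ne b$. Consequently,

$$\Big|\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_bu_b\Big]\Big|=\Big|\mathbb E\Big[(\mathbf 1_{\mathcal E}-\tfrac12)\sum_bX_b\Big]\Big|\le\frac12\Big(\sum_b\mathbb EX_b^2\Big)^{1/2}. \tag{7}$$

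Fix $\omega_{-b}$, and let $\mathbb E'$ denote expectation over $\omega_b$. The event $\{b\notin S\}$ is determined by the history. On this event, induction over the rounds shows that the history equals that of the run in which all ranks belonging to $b$ always abstain. That run does not depend on $\omega_b$. So the history is constant on $\{b\notin S\}$.

Put $p=\mathbb E'\mathbf 1_{b\in S}$ and $z=\mathbb E'[u_b\mathbf 1_{b\in S}]=-\mathbb E'[u_b\mathbf 1_{b\notin S}]$. On $\{b\notin S\}$ we have $X_b=-z/(1-p)$. Jensen's inequality on $\{b\in S\}$ gives

$$\mathbb E'X_b^2\le\mathbb E'[u_b^2\mathbf 1_{b\in S}]+\frac{z^2}{1-p},$$

where the last term is omitted if $p=1$. The two expressions for $z$ give $z^2\le\mathbb E'[u_b^2\mathbf 1_{b\in S}]$ and $z^2\le(1-p)\mathbb Eu_b^2$. Hence

$$\frac{z^2}{1-p}=z^2+\frac{pz^2}{1-p}\le\mathbb E'[u_b^2\mathbf 1_{b\in S}]+p\,\mathbb Eu_b^2.$$

Averaging over $\omega_{-b}$ yields $\mathbb EX_b^2\le\mathbb E[\mathbf 1_{b\in S}(2u_b^2+\mathbb Eu_b^2)]$. Substitute this in (7). ∎

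### B Proof of Theorem 4

We may assume $\mathcal I(L)\le1$. We call the index $j$ of a design point its *position*. All intervals below are intersected with $\{1,\dots,N\}$.

**Step 1: reduction to block rearrangements.** Call two mean vectors $f,f'$ *neighbors* if they agree outside some nonempty intervals $B_1,\dots,B_M$ and satisfy the following conditions.

- Each $B_b$ has at most $2D$ positions, and at least $2D$ positions lie between any two of them.
- On each $B_b$, the vector $f'$ is a rearrangement of $f$.
- $\|f-f'\|_\infty\le3\delta$.

The first condition implies $M\le1/\delta$. We connect the two models by four steps between neighbors.

For each multiple $n$ of $2D$ with $0<n<N$, let

$$U_n=\{j\le n:R_2(j)>n\},\qquad V_n=\{j>n:R_2(j)\le n\}.$$

These sets have equal size and lie in the window $(n-D,n+D]$. The windows are disjoint. Let $\alpha$ be an involution that exchanges each $U_n$ with $V_n$ and fixes all other positions.

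Then $\alpha$ maps $[1,n]$ onto $R_2^{-1}([1,n])$. So $\beta=R_2\circ\alpha$ preserves every interval $(n,n+2D]$ with $n\in2D\mathbb Z$. Define

$$f^{(1)}_j=g_j,\qquad f^*_j=g_{\beta(j)},\qquad f^{(2)}_j=g_{R_2(j)}=f^*_{\alpha(j)}.$$

The vector $f^*$ rearranges $f^{(1)}$ within the intervals $(n,n+2D]$, and $f^{(2)}$ rearranges $f^*$ within the windows. By (1) and (2), $\|f^*-f^{(1)}\|_\infty\le2\delta$ and $\|f^{(2)}-f^*\|_\infty\le3\delta$. Perform each rearrangement first on the intervals with $n/(2D)$ even and then on the rest. This gives the four steps.

It now suffices to show that, for neighbors $f,f'$, the probability of an event $\mathcal E$ determined by the history changes by at most $C\sqrt{\mathcal I(L)}$.

**Step 2: interpolation.** For $t\in[0,1]$, let $\mathbb Q_t$ be the law under which each block independently has mean $f'$ with probability $t$ and mean $f$ otherwise. Let $p_b,p_b'$ be the Gaussian densities of $(Y_j)_{j\in B_b}$ under $f,f'$.

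Let $\mathcal O$ consist of $y$, $\xi$, the row at each position outside the blocks, and the set of rows in each block. The remaining unknowns are the bijections $\omega_b$ between the rows and the positions of block $b$.

Given $\mathcal O$, the densities $p_b,p_b'$ are functions of $\omega_b$. Because $f'$ rearranges $f$ on the block,

$$\sum_{\omega_b}p_b=\sum_{\omega_b}p_b'.$$

Since $\Pi$ is uniform, the law of $\mathcal O$ therefore does not depend on $t$. Given $\mathcal O$, the $\omega_b$ are independent, with probabilities proportional to $(1-t)p_b+tp_b'$ and normalizing constants free of $t$. Hence

$$\frac d{dt}\mathbb Q_t(\mathcal E\mid\mathcal O)=\mathbb E_{\mathbb Q_t}\Big[\mathbf 1_{\mathcal E}\sum_bu_b\,\Big|\,\mathcal O\Big],\qquad u_b=\frac{p_b'-p_b}{(1-t)p_b+tp_b'},$$

and each $u_b$ is conditionally centered.

By (1), both left sets at rank $r$ contain every row with position at most $r-D$ and no row with position above $r+D$. Say that $r$ belongs to $b$ if $(r-D,r+D]$ meets $B_b$. The gaps between the blocks allow at most one such $b$. Given $\mathcal O$, the pair $\mathbf A_r$ depends only on that $\omega_b$.

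The ranks in an interval of length $D$ belong to at most two blocks, so $|S|\le\min\{2L,M\}\le2\bar L$. Apply Lemma 3 conditionally on $\mathcal O$, then average and use Jensen's inequality:

$$|\mathbb Q_1(\mathcal E)-\mathbb Q_0(\mathcal E)|\le\frac12\int_0^1\Big(3\,\mathbb E_{\mathbb Q_t}\max_{|S|\le2\bar L}\sum_{b\in S}u_b^2\Big)^{1/2}dt. \tag{8}$$

**Step 3: the largest scores.** Let $\ell_b=\log(p_b'/p_b)$ and $W_b=e^{|\ell_b|}-1$, so that $|u_b|\le W_b$. Under every $\mathbb Q_t$, the variable $|\ell_b|$ has the law of $|\kappa_b/2+\sqrt{\kappa_b}Z|$, where $Z$ is standard normal and

$$\kappa_b=\sigma^{-2}\sum_{j\in B_b}(f_j-f_j')^2\le\kappa:=18N\delta^3/\sigma^2.$$

Put $\nu=\log(e/(\bar L\delta))\ge1$. Since $\mathcal I(L)\le1$, we have $\kappa\nu\le18$. Gaussian moment bounds give

$$\|W_b\|_{2\nu}\le\|\ell_b\|_{4\nu}\,\|e^{|\ell_b|}\|_{4\nu}\le\big(\kappa/2+2\sqrt{\kappa\nu}\big)\cdot2e^{\kappa/2+2\kappa\nu}\le C\sqrt{\kappa\nu}.$$

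By Hölder's inequality, $M\le1/\delta$ and $(\bar L\delta)^{-1/\nu}\le e$,

$$\mathbb E\max_{|S|\le2\bar L}\sum_{b\in S}W_b^2\le(2\bar L)^{1-1/\nu}\Big(\sum_b\mathbb EW_b^{2\nu}\Big)^{1/\nu}\le C\bar L\kappa\nu\le C\mathcal I(L). \tag{9}$$

Combine (8) and (9), sum over the four steps, and take $\mathcal E=\{\hat s=1\}$. ∎

### C Proof of Theorem 6

We work in model 1. In model 2 all signs are reversed. The $J$ chosen contrasts involve disjoint sets of positions. By (4) and $d_r\le D$, the variables $Z_r=\Delta_r/(\sigma\sqrt{2d_r})$ are independent $N(\mu_r,1)$ with

$$\mu_r\ge\mu:=\frac\rho\sigma\sqrt{N\delta^3/2}.$$

Conditioning on the absolute value gives

$$\mathbb E\big[e^{-\mu Z_r}\,\big|\,|Z_r|=z\big]=\frac{\cosh((\mu_r-\mu)z)}{\cosh(\mu_rz)}\le\frac1{\cosh(\mu z)}.$$

An error requires the selected $Z_r$ to have a nonpositive sum. The selection depends only on absolute values, so Markov's inequality yields

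$$\mathbb P_1(\hat s=2)\le\prod_{\text{groups}}\mathbb E\frac1{\cosh(\mu Z^*)},$$

where $Z^*$ is the largest of the $n=\lfloor J/L'\rfloor$ absolute values in the group.

Let $\lambda=\sqrt{\log(en)}$, and let $\Phi$ be the standard normal distribution function. For $0\le x\le\lambda$,

$$\mathbb P(Z^*\le x)\le(2\Phi(x)-1)^n\le x\,(2\Phi(\lambda)-1)^{n-1}\le Cx/\lambda.$$

The last inequality uses $1-\Phi(\lambda)\ge c/(\lambda\sqrt n)$. The final bound is trivial for $x>\lambda$. Thus $Z^*$ stochastically dominates $c\lambda U$, with $U$ uniform on $[0,1]$. Since $\cosh x\ge1+x^2/2$,

$$\mathbb E\frac1{\cosh(\mu Z^*)}\le\int_0^1\frac{du}{1+c\mu^2\lambda^2u^2}\le(1+c'\mu^2\lambda^2)^{-1/2}.$$

By Bernoulli's inequality, the error probability is at most $(1+c'L'\mu^2\lambda^2)^{-1/2}$.

It remains to check that $L'\lambda^2\ge c_\rho\bar L\log(e/(\bar L\delta))$. Note that $J\le1/\delta$. If $L\le J$, then $L'=\bar L=L$ and $n\ge\rho/(4L\delta)$, so

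$$\log\frac e{L\delta}\le\{1+\log(4/\rho)\}\lambda^2.$$

If $L>J$, then $L'\lambda^2=J\ge\rho/(2\delta)$, while $\bar L\log(e/(\bar L\delta))\le1/\delta$. ∎

### D Proof of Theorem 8

Constants here may depend on $\sigma,K,a$. Put $h=(N^2\log N)^{1/3}$, so that $D\le h$ for large $N$. We claim that in either model, with probability tending to one, every selected rank lies within $Ch$ of a multiple of $N2^{-K}$.

Given the claim, let all other ranks abstain. The modified method agrees with the forest with probability tending to one, and it has budget $L\le Ch/D$. Therefore

$$\mathcal I(L)\le C\delta^2h\log N=C\delta^2N^{2/3}(\log N)^{4/3}\to0,$$

and Theorem 4 finishes the proof. We prove the claim by the usual cube-root localization, made uniform over the trees.

**Concentration.** Index the observations by their rank in the true feature, so that $Y_j=j/N+\epsilon_j$. For one tree, let $w_j$ be the bootstrap multiplicities. For $0\le r\le N$, define the vectors

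$$v_k(r)=\frac1N\sum_{j\in A_{k,r}}w_j\,(1,Y_j),\qquad e_k(r)=v_k(r)-\Big(\frac rN,\frac{r^2}{2N^2}\Big).$$

With probability at least $1-N^{-a-1}$, the following bounds hold for all $k,r,r'$ and all intervals $I$ of length at least $h$:

$$|e_k(r)-e_k(r')|\le\frac CN\sqrt{(|r-r'|+h)\log N},\qquad\sum_{j\in I}w_j(1+Y_j^2)\le C|I|. \tag{10}$$

To verify this, first note that (1) gives

$$\sum_{j\in A_{k,r}}\frac jN=\frac{r^2}{2N}+O(D^2/N+1),\qquad \frac{D^2}N\le\frac{h^2}N=\sqrt{h\log N}.$$

Next, let $A$ range over the $O(N^2)$ sets $A_{k,r}\setminus A_{k,r'}$, which include all intervals. Gaussian and chi-square tail bounds give, simultaneously,

$$\Big|\sum_A\epsilon_j\Big|\le C\sqrt{|A|\log N},\qquad\sum_AY_j^2\le C(|A|+\log N),\qquad\max_j|Y_j|\le C\sqrt{\log N}.$$

Conditionally on $Y$, Bernstein's inequality for the $N$ bootstrap draws now gives (10). A union bound makes (10) hold for all trees. Since $e_k(0)=0$, every $e_k(r)$ is $O(\sqrt{\log N/N})$.

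**One node.** Suppose a node has the form $A_{k_2,r_2}\setminus A_{k_1,r_1}$ with $r_2-r_1\ge N2^{-K}$. Let $k$ be the feature on which it is split, and put $r_0=\lfloor(r_1+r_2)/2\rfloor$. Write $NG(r)$ for the decrease in the weighted sum of squares from splitting $\theta_k$ at rank $r$.

For $r_1+2D\le r\le r_2-2D$, the three left sets are nested. Put $(n_1,s_1)=v_k(r)-v_{k_1}(r_1)$ and $(n_2,s_2)=v_{k_2}(r_2)-v_k(r)$. Then

$$G(r)=\frac{n_1n_2}{n_1+n_2}\Big(\frac{s_1}{n_1}-\frac{s_2}{n_2}\Big)^2. \tag{11}$$

When the three error vectors vanish, this equals $(r_2-r_1)(r-r_1)(r_2-r)/(4N^3)$. In particular, $G(r_0)\ge c$ for large $N$.

Suppose $r\le r_1+\varepsilon N$ or $r\ge r_2-\varepsilon N$. Then one child lies in an interval of length $\varepsilon N+2D$. For small $\varepsilon$ this is the lighter child, and $NG(r)$ is at most twice its weighted sum of squares about the node mean. The node mean is bounded, so (10) gives $G(r)\le C\varepsilon$. Fix $\varepsilon$ small enough that such ranks cannot win.

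On the remaining range, (11) has bounded first and second derivatives as a function of $r/N$ and the three error vectors. Let $x=|r-r_0|\ge h$. Replacing $e_k(r)$ by $e_k(r_0)$ changes $G(r)$ by at most $C\sqrt{x\log N}/N$. With the errors held fixed, the derivative in $r/N$ differs from its error-free value by $O(\sqrt{\log N/N})$. As $x\le N$, we obtain

$$G(r)-G(r_0)\le-\frac{cx^2}{N^2}+\frac{C\sqrt{x\log N}}N.$$

This is negative once $x\ge C'h$. So the selected rank is within $C'h$ of $r_0$, and both children are again differences of two left sets. Induction from the root through the $K$ levels proves the claim. ∎

### E Proof of Theorem 9

The argument is analogous to a gauge transformation in spin glasses (Nishimori, 2001). Let $\mathcal O$ consist of $y$ and the assignment $\Pi$ up to reversals of the $M$ blocks. Choose a reference assignment as a function of $\mathcal O$. Put $\omega_b=1$ if $\Pi$ agrees with it on block $b$, and $\omega_b=-1$ otherwise.

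On each block, the two mean vectors are reversals of each other. So $\mathcal O$ has the same law in both models. Given $\mathcal O$, the signs are independent, with

$$\mathbb E_1[\omega_b\mid\mathcal O]=-\mathbb E_2[\omega_b\mid\mathcal O]=t_b,\qquad|t_b|=\tanh(|\ell_b|/2),$$

where $\ell_b$ is the log-likelihood ratio of block $b$. Step 3 of Appendix B applies to these $\ell_b$, and $|t_b|\le W_b$. Hence

$$\mathbb E\max_{|S|\le\bar L}\sum_{b\in S}t_b^2\le C\mathcal I(L)\quad\text{whenever }\mathcal I(L)\le1. \tag{12}$$

Each assertion of the theorem is trivial when the relevant value of $\mathcal I$ exceeds one.

Write $(k,i)$ for the rule that splits $\theta_k$ at its value in row $i$. Reversing block $b$ exchanges the two ranks of each row in that block. For $i$ in the block, rule $(k,i)$ before the reversal has the same left set as rule $(3-k,i)$ after it. All other rules keep their left sets.

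This relabeling is a bijection of tree ensembles that preserves the rows in every node. It therefore preserves the likelihood and the prior. Consequently, posterior draws can be generated in two stages:

1. Draw from the posterior for the reference assignment, independently of $\omega$ given $\mathcal O$.
2. Exchange the feature labels of the rules in each block with $\omega_b=-1$.

For (i), the proportion of rules using $\theta_1$ is $\frac12+\frac12\sum_bc_b\omega_b$, where the $c_b$ depend only on $\mathcal O$ and the reference draw, and $\sum_b|c_b|\le1$. Its expectation is within $\frac12\mathbb E\max_b|t_b|$ of $1/2$. Apply (12) with $L=1$.

For (ii), condition on $\mathcal O$ and the reference draws, whose joint law is the same in both models. These determine the number of rules and the set $S$ of blocks containing a rule. The selector is then a function of $(\omega_b)_{b\in S}$.

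The two conditional laws of this vector have Hellinger affinity $\prod_{b\in S}(1-t_b^2)^{1/2}$. Their total variation distance is therefore at most

$$\Big(1-\prod_{b\in S}(1-t_b^2)\Big)^{1/2}\le\Big(\sum_{b\in S}t_b^2\Big)^{1/2}.$$

Outside an event of probability at most $\varepsilon$, we have $|S|\le\bar L$. Average and apply (12). ∎

### F Proofs of Proposition 11 and Corollary 12

The identity $z_+=(|z|+z)/2$ gives

$$\sum_{R_k(j)>R_k(j')}(Y_{j'}-Y_j)_+=\frac12\sum_{j<j'}|Y_j-Y_{j'}|-\frac12\sum_jY_j\{2R_k(j)-N-1\}.$$

This proves the first equality in (6). The second holds because position $j$ appears in $N-R_k(j)$ of the left sets of $\theta_k$ at ranks $1,\dots,N-1$.

The statistic in (6) is Gaussian with standard deviation at most $\sigma D\sqrt N$. By (4) and separation, its mean has the correct sign and absolute value at least $\rho N\cdot\rho D\delta=\rho^2D^2$. The Gaussian tail bound proves Proposition 11.

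For Corollary 12, let $f$ be the true mean vector. Then

$$\boldsymbol T(\theta_k)=\frac2{N(N-1)}\sum_jf_j\{2R_k(j)-N-1\}.$$

So the regret of the wrong feature is $4/\{N(N-1)\}$ times the absolute value of the mean of (6).

Under the linear link, that absolute value is $\|R_1-R_2\|_2^2/(2N)$, and the standard deviation of (6) is $\sigma\|R_1-R_2\|_2$. With $z=\|R_1-R_2\|_2/(2N\sigma)$, the expected regret of $\mathcal T_0$ is

$$\frac{8\sigma^2}{N-1}z^2\Phi(-z)\le\frac{4\sigma^2}{N-1}z^2e^{-z^2/2}\le\frac{3\sigma^2}{N-1}.$$

For the lower bound, take the features of Example 1 with the linear link. Let $D$ be the largest even integer not exceeding $cN\delta_*$, with $c$ from Corollary 7. Since $N^{-1/2}\le\delta_*\le N^{-1/3}$, this choice is admissible for large $N$ and gives $\delta\ge c\delta_*/2$.

By Corollary 7, the selector errs with probability at least $1/4$ in one of the models. Each error costs at least $4\rho^2\delta^2$, with $\rho=1/13$. The expected regret in that model is therefore at least $c_\sigma\delta_*^2$. ∎
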